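# CONNECTEDNESS AND DISCONNECTEDNESS OF SOLUTION SETS TO RANDOM BILINEAR SYMMETRIC VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the symmetric vector equilibrium problem of a two-player game with $n$ pure strategies and $d$ criteria per player and independent standard Gaussian payoffs. There is an explicit constant $\alpha_c\approx1.788$ such that, for $d\ge\alpha n$ with $\alpha>\alpha_c$, the set of weak solutions is path-connected except with exponentially small probability. If $d/n\to\alpha\in(0,\alpha_c)$, its expected number of components grows exponentially. If $2\le d=o(n)$, it is disconnected with probability tending to one.

## 1. INTRODUCTION

Vector equilibrium problems grew out of the vector variational inequality of Giannessi [9]. In the symmetric problem considered by Fu [7], each of two decision makers solves a vector problem whose data depend on the choice of the other. The basic instance is the finite game with vector payoffs of Shapley [20]. Such problems often have a continuum of solutions, and one wants to know whether any solution can be deformed into any other.

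Lee et al. [15] and Cheng [6] proved connectedness results for monotone vector variational inequalities, and Gong [10] for vector equilibrium problems. Zhong, Huang and Wong [23] extended this theory to the symmetric problem. They obtained connectedness under a joint concavity assumption, and path-connectedness under an additional monotonicity assumption. Recently, Hieu [12] removed boundedness for convex polynomial optimization. These proofs rely on the convexity of the scalarized solution sets. For Shapley's games, however, the concavity assumption of [23] holds only when the players do not interact (Remark 2.1).

On the other hand, Borm, Vermeulen and Voorneveld [5] described the pieces from which the equilibrium set of a multicriteria game is built. For one criterion, McLennan and Berg [16] showed that a Gaussian $n\times n$ game has $e^{(0.2816\ldots+o(1))n}$ Nash equilibria on average. Johnston et al. [13] studied a different connectivity property of random games, that of the best-response graph on pure profiles. We know of no result that decides whether the solution set of a typical coupled vector problem is connected.

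Here we show that, for Gaussian games, connectedness is governed by the ratio of the number $d$ of criteria to the number $n$ of strategies. Let $N$ be the number of components of the solution set. The function $\sigma$ and the constant $\alpha_c\approx1.788$ are defined in (2.2).

* If $d\ge\alpha n$ with $\alpha>\alpha_c$, the solution set is path-connected except with exponentially small probability (Theorem 3.1).
* If $d/n\to\alpha\in(0,\alpha_c)$, then $\mathbb EN$ grows exponentially. If $d/n\to\alpha\ge1$, then $\mathbb E(N-1)=e^{2\sigma(\alpha)n+o(n)}$ (Theorem 4.1).
* For every $\varepsilon>0$ there is $\eta>0$ such that $\mathbb P(N\ge e^{\eta n})\ge1-\varepsilon$ for large $n$ and $2\le d\le\eta n$ (Theorem 4.2).

Thus the threshold for connectedness has order $n$, and the constant $\alpha_c$ is exact for the expected number of components. We do not prove that disconnectedness is typical for every $\alpha<\alpha_c$.

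Several tools come from other fields. Bounding Betti numbers by Morse theory and the Kac–Rice formula follows Gayet and Welschinger [8], and the count of critical points resembles that for spin glasses [2]. Our local certificates for components are in the spirit of the barriers of Nazarov and Sodin [17]. The balanced weights in the second moment argument adapt an idea of Achlioptas and Peres [1].

## 2. PRELIMINARIES

Let $n\ge2$, let $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the standard simplex in $\mathbb R^n$. Let $A_1,B_1,A_2,B_2,\dots$ be $n\times n$ matrices with independent standard normal entries. Put
$$F(x,y,u)=\big((x-u)^TA_ky\big)_{k\le d},\qquad G(x,y,v)=\big((y-v)^TB_kx\big)_{k\le d}.$$
The symmetric vector equilibrium problem asks for $(x,y)\in\Delta_n\times\Delta_n$ with
$$F(x,y,u)\notin-\operatorname{int}\mathbb R^d_+\quad\forall u\in\Delta_n,\qquad G(x,y,v)\notin-\operatorname{int}\mathbb R^d_+\quad\forall v\in\Delta_n.\tag{2.1}$$
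Its solution set is $S$, and $N$ is the number of components of $S$.

**Remark 2.1.** The map $F(\cdot,\cdot,u)$ is $\mathbb R^d_+$-concave, as required in [23], only if $(x-x')^TA_k(y-y')=0$ for all $k\le d$ and all $x,x',y,y'\in\Delta_n$. This event has probability zero.

Write $A(p,y,\lambda)=\sum_k\lambda_kp^TA_ky$, and define $B$ likewise. We call $A(e_i,y,\lambda)$ the *payoff* of row $i$. Let $M$ be the set of $(x,y,\lambda,\mu)\in\Delta_n^2\times\Delta_d^2$ such that $x$ maximizes $A(\cdot,y,\lambda)$ and $y$ maximizes $B(\cdot,x,\mu)$ on $\Delta_n$.

We use $\varphi$ and $\Phi$ for the standard normal density and distribution function, $|\cdot|$ for the Euclidean norm, and $C$ for constants that may change. "Whp" means with probability tending to one. For $I'\subset[n]$, put $H=\{p\in\mathbb R^{I'}:\sum p_i=0\}$, with orthogonal projection $P_H$. Stirling's formula gives
$$\beta_m:=(2\pi)^{-m/2}\operatorname{vol}(\mathbb S^m)\asymp(m+1)^{1/4}(m!)^{-1/2}.$$

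**Definition 2.1.** For $w,z,\alpha>0$ and $\theta\ge0$, let
$$\Lambda(w)=\max_{c\in\mathbb R}\{\Phi(c)+we^{-c^2/2}\},\qquad w(z,\theta)=\tfrac12e^{\theta^2/2}\Big(1+\big(\Phi(-\theta)/z\big)^{2/3}\Big)^{3/2},$$
$$\sigma(\alpha)=\inf_{z>0,\,\theta\ge0}\Big\{\alpha\log\frac{1+z}2+\log\Lambda(w(z,\theta))\Big\},\qquad \alpha_c=\inf_{0<z<1,\,\theta\ge0}\frac{\log\Lambda(w(z,\theta))}{\log\frac2{1+z}}.\tag{2.2}$$
The maximum defining $\Lambda$ is attained at $c=1/(w\sqrt{2\pi})$, and $\Lambda(w)>\max\{1,w\}$.

**Lemma 2.1.** *The sets $S$ and $M$ are nonempty and have the same number of components. Each component of $S$ is path-connected.*

*Proof.* By the separation theorem, $S$ is the projection of $M$, and $M\ne\emptyset$ by Nash's theorem. The projection is a closed map with convex fibres, so it induces a bijection of components. Finally, $S$ is semialgebraic. ∎

**Lemma 2.2.** *The infimum defining $\sigma(\alpha)$ is attained. At a minimizer, put $w=w(z,\theta)$, $c=1/(w\sqrt{2\pi})$ and*
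$$u=(\Phi(-\theta)/z)^{2/3},\qquad\kappa=\frac u{1+u},\qquad\tau=\frac{we^{-c^2/2}}{\Lambda(w)}.$$
*Then*
$$\theta=\kappa\,\frac{\varphi(\theta)}{\Phi(-\theta)},\qquad\frac{\alpha z}{1+z}=\tau\kappa,\tag{2.3}$$
*and $z<1$ if $\alpha\ge1$. Moreover, $\sigma>0$ on $(0,\alpha_c)$ and $\sigma<0$ on $(\alpha_c,\infty)$.*

*Proof.* Since $w\ge\frac12e^{\theta^2/2}\max\{1,\Phi(-\theta)/z\}$, the objective tends to infinity as $\theta\to\infty$, $z\to0$ or $z\to\infty$. Its $\theta$-derivative is negative at $\theta=0$. So there is an interior minimizer, and (2.3) is the stationarity condition. If $z\ge1$, then $\kappa<\frac12$, and (2.3) gives $\alpha<1$. The objective is positive for $z\ge1$, so the last assertion follows from the definition of $\alpha_c$. ∎

**Lemma 2.3** [3, Chapter 6]. *Consider a smooth Gaussian map from a compact $m$-manifold to $\mathbb R^{m'}$, or a Gaussian section of a bundle of rank $m'$, whose value at each point has a nondegenerate law.*

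* *If $m'>m$, it almost surely has no zero.*
* *If $m'=m$, its zeros are almost surely nondegenerate. The expected number of zeros with a given property is the integral of the density at $0$ times the conditional expectation of the absolute Jacobian on that property (Kac–Rice formula).*

**Lemma 2.4.** *The following Gaussian estimates hold.*

(i) [11] *Let $X_{ij},Y_{ij}$ be centred Gaussian arrays with $\mathbb EX_{ij}X_{ik}=\mathbb EY_{ij}Y_{ik}$, and $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$ for $i\neq l$. Then $\mathbb P(\bigcap_i\bigcup_j\{X_{ij}\ge c_{ij}\})\ge\mathbb P(\bigcap_i\bigcup_j\{Y_{ij}\ge c_{ij}\})$ for all real $c_{ij}$.*

(ii) [21] *The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.*

(iii) [18] *If $f$ has orthonormal Hermite coefficients $f_l$, then $\sum\rho^lf_l^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$, the norm being taken in Gaussian measure.*

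(iv) [19] *The sum of a fixed and a standard Gaussian $m\times m$ matrix has least singular value at most $\varepsilon$ with probability at most $C\varepsilon\sqrt m$.*

(v) [4] *If $X$ is a standard Gaussian $m\times m$ matrix, then $X+X^T$ has at most two negative eigenvalues with probability at most $Ce^{-m^2/C}$.*

**Definition 2.2** [14]. Let $W$ be given by smooth equations, inequalities $g\ge0$ and complementarity constraints $0\le g_1\perp g_2\ge0$. A pair $(g_1,g_2)$ is *biactive* at a point where both functions vanish.

(i) *LICQ* holds at a point if the gradients of all constraint functions vanishing there are linearly independent.

(ii) The point is *C-stationary* for a smooth function $h$ if $\nabla h$ is a combination of these gradients in which the inequalities have nonnegative multipliers and the two multipliers of each biactive pair have nonnegative product.

(iii) It is *nondegenerate* if the multipliers just named are nonzero and the Hessian of the Lagrangian is nonsingular on the common kernel of the gradients. Its *C-index* is the index of this form plus the number of biactive pairs with negative multipliers.

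**Lemma 2.5** [14]. *Let $W$ be compact. Suppose that LICQ holds on $\{h\ge h_0\}$, and that the C-stationary points there are nondegenerate and satisfy $h>h_0$. Then, up to homotopy, $W$ is obtained from $\{h\le h_0\}$ by attaching one cell for each such point, of dimension equal to its C-index.*

Equal stationary values can be separated by adding small bump functions that are constant near the stationary points.

**Lemma 2.6.** *Let $r=s+k-t\ge0$. Let $G_1:\mathbb R^{s-1}\times\mathbb R^{k-1}\to\mathbb R^{t-2}$ and $G_2\in\mathbb R^{(s-1)\times(k-1)}$ be independent standard Gaussian matrices. Let $Q$ be the quadratic form $2\dot y^TG_2\dot\lambda$, and put $\mathcal H=\begin{pmatrix}0&G_1\\G_1^T&Q\end{pmatrix}$. Then*
$$\mathbb E\big[|\det\mathcal H|\,;\ Q|_{\ker G_1}\text{ has index}\le2\big]\le Ce^{-r^2/C}(s+k-2)!.$$

*Proof.* We have $|\det\mathcal H|=\det(G_1G_1^T)\,|\det Q|_E|$, where $E=\ker G_1$, and $\mathbb E\det(G_1G_1^T)=(s+k-2)!/r!$. Condition on $G_1$. Hadamard's inequality gives $\mathbb E(\det Q|_E)^2\le e^{Cr\log(r+1)}$. By the Cauchy–Schwarz inequality, it suffices to show for $r\ge5$ that $Q|_E$ is nonsingular of index at most two with probability at most $Ce^{-r^2/C}$.

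Let $\rho$ be a median eigenvalue of the form $|\dot y|^2$ on $E$. The form $|\dot y|^2-\rho(|\dot y|^2+|\dot\lambda|^2)$ has at most $r/2$ eigenvalues of each sign. It therefore vanishes on a subspace $E'\subset E$ of dimension at least $r/2$. The two coordinate projections are multiples of isometries on $E'$, so $Q|_{E'}=\sqrt{\rho(1-\rho)}\,(X+X^T)$ with $X$ standard Gaussian.

If $\rho\in\{0,1\}$, then $Q|_E$ is singular or has index at least $r/2>2$. Otherwise Lemma 2.4(v) applies. ∎

**Lemma 2.7.** *Let $|I'|=t\geq 2$, let $R\subset I'$ with $|R|=k$, and let $p$ be uniform on the unit sphere of $H$. For fixed $\theta\ge0$,*
$$\mathbb P(p_i>0\ \forall i\in R)\le C\sqrt t\,e^{t\theta^2/2}\Phi(-\theta)^k.$$
*If $t\to\infty$, $k/t\to\kappa\in(0,1)$ and $\theta=\kappa\varphi(\theta)/\Phi(-\theta)$, then*
$$\mathbb P(p_i\ge1/t\ \forall i\in R)\ge e^{t\theta^2/2-o(t)}\Phi(-\theta)^k.$$

*Proof.* Write $p=P_Hg/|P_Hg|$ with $g$ standard Gaussian. The mean $\bar g$ of the coordinates is independent of $p$. If $p>0$ on $R$ and $\bar g>\theta$, then $g>\theta$ on $R$. This gives the first bound.

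For the second, take $\theta'>\theta$ and condition on $g>\theta'$ on $R$. Then $\bar g\to\kappa\varphi(\theta')/\Phi(-\theta')$ in probability. This limit lies in $(\theta,\theta')$, because $\varphi(\theta)/\Phi(-\theta)$ has derivative in $(0,1)$. Also $|P_Hg|=O(\sqrt t)$ whp. Hence
$$\mathbb P(p\ge1/t\text{ on }R)\,\mathbb P(\bar g>\theta)\ge(1-o(1))\Phi(-\theta')^k.$$
Use $\mathbb P(\bar g>\theta)\le e^{-t\theta^2/2}$ and let $\theta'\downarrow\theta$. ∎

The next definition certifies a small component. In it, in Lemma 2.8 and in Section 4, we assume $d=O(n)$, put $\gamma=n^{-4}$, and rescale the four vectors of a point of $M$ to unit Euclidean length. Let $\mathcal E$ be the event that the trilinear forms $A$ and $B$ have norm at most $n^2$. Comparison with the Frobenius norm gives $\mathbb P(\mathcal E^c)\le e^{-n^3}$ for large $n$.

**Definition 2.3.** Let $I\subset I'\subset[n]$, $J\subset J'\subset[n]$ and $K\subset[d]$. Unit vectors $y,\lambda$ with supports $J,K$ form a *trap* for $A$ if there are $v\in\mathbb R$ and a unit vector $p\in H$ such that:

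(i) $y_j\ge\gamma$ on $J$ and $\lambda_k\ge\gamma$ on $K$;

(ii) the payoffs of the rows in $I'$ are within $\gamma^{10}$ of $v$, and all other payoffs are at most $v-\gamma$;

(iii) the map $D(\dot y,\dot\lambda)=P_H[A(\cdot,\dot y,\lambda)+A(\cdot,y,\dot\lambda)]$ on $(\mathbb R^J\cap y^\perp)\times(\mathbb R^K\cap\lambda^\perp)$ has least singular value at least $\gamma$, and its image is orthogonal to $p$;

(iv) the numbers $p_i$ for $i\in I'\setminus I$, $A(p,e_j,\lambda)$ for $j\in J'\setminus J$, and $A(p,y,e_k)$ for $k\notin K$ are all at least $\gamma$.

A trap $(x,\mu)$ for $B$ is defined by exchanging $(I,I')$ and $(J,J')$.

**Lemma 2.8.** *Let $n$ be large and let $\mathcal E$ hold. Suppose that $(y,\lambda)$ and $(x,\mu)$ are traps for the same $I,I',J,J'$. Then a component of $M$ that comes within $\gamma^5$ of $(x,y,\lambda,\mu)$ lies within $\gamma^6$ of it.*

*Proof.* Let $(x',y',\lambda',\mu')\in M$ be at distance $\xi\le\gamma^5$. It suffices to prove $\xi\le\gamma^6$.

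By (i) and (ii) for both players, $I\subset\operatorname{supp}x'\subset I'$ and $J\subset\operatorname{supp}y'\subset J'$. Write
$$y'=(1+O(\xi^2))y+\dot y+y^\circ,\qquad\lambda'=(1+O(\xi^2))\lambda+\dot\lambda+\lambda^\circ,$$
where $(\dot y,\dot\lambda)$ is in the domain of $D$, $y^\circ\ge0$ is supported on $J'\setminus J$, and $\lambda^\circ\ge0$ is supported off $K$. Let $g\in\mathbb R^{I'}_+$ list the shortfalls of the payoffs against $(y',\lambda')$ from their maximum. Then $g=0$ on $I$. Expanding $A(\cdot,y',\lambda')$ gives
$$P_Hg+D(\dot y,\dot\lambda)+P_H[A(\cdot,y^\circ,\lambda)+A(\cdot,y,\lambda^\circ)]=O(E),\qquad E=\sqrt n\gamma^{10}+n^2\xi^2.$$
Take the inner product with $p$. By (iii) and (iv), the vectors $g,y^\circ,\lambda^\circ$ have $\ell_1$-norm $O(E/\gamma)$. Then (iii) gives $|(\dot y,\dot\lambda)|=O(n^2E/\gamma^2)=O(\gamma^7)$. The same holds for the second player, so $\xi=O(\gamma^7)$. ∎

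**Lemma 2.9.** *Let $m\to\infty$, $n^{0.9}\le s$ and $n=O(sm)$. For a standard Gaussian $n\times s$ matrix $X$, whp*
$$\operatorname{vol}\{\zeta\in[1,2]^s:\|X\zeta\|_\infty\le m^{1/4}\sqrt s\}\ge8^{-s}.$$

*Proof.* Put $b=\frac12m^{1/4}\sqrt s$ and $Q=[\frac54,\frac74]^s$. Let $g_0\in\mathbb R$, $g\in\mathbb R^n$ and $g'\in\mathbb R^s$ be independent standard Gaussian variables. Lemma 2.4(i), extended to compact index sets by approximation, shows that
$$\min_{|p|=1}\max_{\zeta\in Q}\{p^TX\zeta+g_0|\zeta|+b\|p\|_1\}\quad\text{stochastically dominates}\quad\min_{|p|=1}\max_{\zeta\in Q}\{|\zeta|\,g^Tp+\zeta^Tg'+b\|p\|_1\}.$$
Choose $\zeta_j=\frac32+\frac14\operatorname{sign}g_j'$. Whp the second quantity is at least
$$0.19s-2\sqrt s\Big(\sum_i(|g_i|-m^{1/4}/4)_+^2\Big)^{1/2}=0.19s-o(s).$$
So whp $\max_Qp^TX\zeta\ge-b\|p\|_1$ for all $p$. By separation, some $\zeta_0\in Q$ satisfies $\|X\zeta_0\|_\infty\le b$.

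Whp all rows of $X$ have norm at most $2\sqrt s$. By Lemma 2.4(ii), the set $\{\|\zeta\|_\infty\le1,\ \|X\zeta\|_\infty\le4b\}$ then has Gaussian measure at least $0.68^s(1-2\Phi(-m^{1/4}))^n\ge2^{-s}$. Its volume is no smaller. Scale it by $\frac14$ and translate by $\zeta_0$. ∎

## 3. PATH-CONNECTEDNESS OF THE SOLUTION SET

With enough criteria, the solution set is the whole strategy space. We add criteria one at a time until this happens, and count the moments at which components can merge.

**Theorem 3.1.** *Let $0<z<1$ and $\theta\ge0$. There is $C=C(z,\theta)$ such that, for all $n\ge2$ and $d\ge1$,*
$$\mathbb E(N-1)\le e^{C\log^2n}\,\Lambda(w(z,\theta))^{2n}\Big(\frac{1+z}2\Big)^{2d}.\tag{3.1}$$
*Consequently, for each $\alpha>\alpha_c$ there is $\eta>0$ such that, for large $n$ and all $d\ge\alpha n$, the set $S$ is path-connected with probability at least $1-e^{-\eta n}$.*

*Proof.* The last assertion follows from (3.1), (2.2), Markov's inequality and Lemma 2.1. We prove (3.1), using homology with rational coefficients.

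*First, we reduce to the addition of one criterion for each player.* Let $R_a\subset X=\Delta_n^2$ consist of the pairs $(x,y)$ such that $x$ maximizes $A(\cdot,y,\lambda)$ for some $\lambda\in\Delta_a$. Define $R_b'$ in the same way for the second player, and put $S_{a,b}=R_a\cap R_b'$.

The set of corresponding triples $(x,y,\lambda)$ maps onto both $R_a$ and $\Delta_n\times\Delta_a$ with convex fibres. By the Vietoris–Begle theorem, $R_a$ is acyclic, and so is $R_b'$. All these sets are compact and semialgebraic, so the Mayer–Vietoris sequence gives
$$\tilde H_0(S)\cong H_1(R_d\cup R_d')\cong H_2(X,R_d\cup R_d').$$
Almost surely $R_a=R_a'=X$ for large $a$, because the convex hulls of the $A_k$ and of the $B_k$ eventually contain $0$. Build $X$ from $R_d\cup R_d'$ by adding the sets $S_{a+1,b+1}$ in lexicographic order. Excision gives
$$N-1\le\sum_{a,b\ge d}N_{a,b},\qquad N_{a,b}=\dim H_2(S_{a+1,b+1},\,S_{a,b+1}\cup S_{a+1,b}).\tag{3.2}$$

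Fix $a,b$. For $\omega\in[0,1]$, let $A^\omega$ be the trilinear form with the $a+1$ criteria
$$A_1,\ \dots,\ A_a,\ (1-\omega)A_a+\omega A_{a+1}.$$
Define $B^{\omega'}$ similarly. Let $W$ be the compact set of $(\omega,\omega',x,y,\lambda,\mu,v,v')$ in $[0,1]^2\times X\times\Delta_{a+1}\times\Delta_{b+1}\times\mathbb R^2$ satisfying
$$0\le x_i\perp v-A^\omega(e_i,y,\lambda)\ge0,\qquad0\le y_j\perp v'-B^{\omega'}(e_j,x,\mu)\ge0\qquad(i,j\in[n]).$$
Put $h=\omega\omega'$ and $W_0=\{h=0\}$.

The convex hull of the criteria grows with $\omega$. So, for fixed $(x,y)$, the admissible $\omega$ form an interval, and for each of them the admissible $\lambda$ form a convex set. Hence the fibres of $W\to S_{a+1,b+1}$ are acyclic. A fibre of $W_0\to S_{a,b+1}\cup S_{a+1,b}$ is an acyclic set, or a union of two such sets with acyclic intersection. Therefore $N_{a,b}=\dim H_2(W,W_0)$. Since $W$ is semialgebraic, we may replace $W_0$ by $\{h\le h_0\}$ for any sufficiently small $h_0>0$.

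*Second, we describe the C-stationary points with $h>0$.* At a point of $W$, let $I,J,K,K'$ be the supports of $x,y,\lambda,\mu$. Let $I'\supset I$ and $J'\supset J$ be the sets of best replies. The biactive pairs are indexed by $I'\setminus I$ and $J'\setminus J$.

Call a triple of nonzero vectors $(p,y,\lambda)\in H\times\mathbb R^J\times\mathbb R^K$ *singular* for $A^\omega$ if the linear forms $A^\omega(\cdot,y,\lambda)$, $A^\omega(p,\cdot,\lambda)$ and $A^\omega(p,y,\cdot)$ vanish on $H$, $\mathbb R^J$ and $\mathbb R^K$, respectively. This means that the trilinear form and its gradient vanish on the product of the three unit spheres. That is one equation more than the dimension. By Lemma 2.3, almost surely the original criteria have no singular triple, for any index sets. It follows that a singular triple for $A^\omega$, with $\omega>0$ and $\lambda>0$ on $K$, must satisfy
$$\omega<1,\qquad a+1\in K,\qquad p^TA_ay\ne0,\qquad a\notin K.\tag{3.3}$$
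Indeed, if one of the first three conditions failed, we would obtain a singular triple for the original criteria. The fourth follows from the third.

Consider a linear relation among $\nabla h$ and the active gradients. It splits into a relation in the variables $(\omega,y,\lambda,v)$ and one in $(\omega',x,\mu,v')$. Let $p_i$, $i\in I'$, be the multipliers of the functions $v-A^\omega(e_i,y,\lambda)$.

The $v$-component gives $p\in H$, and hence $A^\omega(p,y,\lambda)=0$. Pairing the $y$- and $\lambda$-components with $y$ and $\lambda$ shows that the multipliers of $\sum y_j=1$ and $\sum\lambda_k=1$ vanish. So the multipliers of $y_j\ge0$ and $\lambda_k\ge0$ are $A^\omega(p,e_j,\lambda)$ and $A^\omega(p,y,e_k)$. In particular, either $p=0$ or $(p,y,\lambda)$ is singular.

In a nontrivial relation among the first player's active gradients alone, we must have $p\ne0$. The $\omega$-component then gives $p^T(A_{a+1}-A_a)y=0$. Together with $A^\omega(p,y,e_{a+1})=0$, this contradicts (3.3). The second player is treated in the same way, so LICQ holds on $\{h>0\}$.

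At a C-stationary point, $p\neq0$ because $\partial h/\partial\omega>0$. So each player has a singular triple satisfying (3.3). Moreover, $d\omega=d\omega'=0$ on the common kernel of the active gradients. The restricted Hessian of the Lagrangian is therefore a direct sum of two forms. The first is $2A^\omega(p,\dot y,\dot\lambda)$ on the kernel of
$$G_1(\dot y,\dot\lambda)=P_H[A^\omega(\cdot,\dot y,\lambda)+A^\omega(\cdot,y,\dot\lambda)]\in H\cap p^\perp.$$
By singularity we may normalize $p,y,\lambda$ to unit length and take $\dot y\perp y$, $\dot\lambda\perp\lambda$. By LICQ, $G_1$ maps onto $H\cap p^\perp$. With $t=|I'|$, $s=|J|$ and $k=|K|$, its kernel has dimension $r=s+k-t\ge0$.

*Third, we count these points.* Fix the six index sets. Rescale the last criterion to $A_a\cos\vartheta+A_{a+1}\sin\vartheta$, with $0\le\vartheta\le\pi/2$. Let $f(\vartheta,p,y,\lambda)$ be the resulting trilinear form on the product of unit spheres, and let $\nabla f$ be its gradient along the spheres. We count the zeros of $(f,\nabla f)$. The absolute Jacobian at a zero is $|\partial_\vartheta f|\,|\det\mathcal H|$, with $\mathcal H$ as in Lemma 2.6.

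At a fixed argument, the following are mutually orthogonal linear functionals of the entries, and so are independent:

* the standard Gaussian vector $(f,\nabla f)$, and $\partial_\vartheta f$, which has variance at most one;
* the blocks $G_1,G_2$ of $\mathcal H$;
* the mean payoff of the rows in $I'$, which has variance $1/t$, and the standard normal payoffs of the other rows;
* the standard normal multipliers of $y_j\ge0$ for $j\notin J$, and of $\lambda_l\ge0$ for the $a-k$ indices $l\in[a-1]\setminus K$.

By Lemma 2.3 and (3.3), almost surely all zeros that arise have $\det\mathcal H\ne0$, all $p_i\ne0$, and nonzero multipliers. So the C-stationary points are nondegenerate. Lemma 2.5 now bounds $N_{a,b}$ by the number of those with C-index two.

At such a point, both restricted Hessians have index at most two. All biactive pairs, with at most two exceptions, have positive multipliers. Fix the exceptions, in $O(n^2)$ ways. The Kac–Rice formula and Lemmas 2.6 and 2.7 bound the expected number of admissible zeros for the first player by
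$$C\sqrt t\,\beta_{t-2}\beta_{s-1}\beta_{k-1}\,2^{-s-k}\cdot e^{t\theta^2/2}\Phi(-\theta)^{|I'\setminus I|}\cdot e^{-r^2/C}(s+k-2)!\cdot2^{-|J'\setminus J|-(a-k)}\cdot E_t.$$
Here $2^{-s-k}$ accounts for the positivity of $y$ and $\lambda$. The factor
$$E_t=\sqrt{t/2\pi}\int e^{-tc^2/2}\Phi(c)^{n-t}\,dc$$
is the probability that the rows outside $I'$ pay less than those in $I'$. Since $s+k-2=t-2+r$, the bound is at most
$$(n+r)^{r/2+C}e^{-r^2/C}\binom{s+k}k^{1/2}2^{-a-|J'|}e^{t\theta^2/2}\Phi(-\theta)^{|I'\setminus I|}E_t.\tag{3.4}$$
The two players' counts are independent, and a pair of zeros determines the point of $W$.

*Finally, we sum over the index sets.* Write $t',k',r'$ for the second player's parameters. Put $u=(\Phi(-\theta)/z)^{2/3}$ and $w=w(z,\theta)$. For given cardinalities, the number of choices of $I',I,K$ is at most
$$\binom nt\binom t{|I'\setminus I|}\binom ak\le\binom nt(1+u)^tu^{-|I'\setminus I|}(1+z)^az^{-k}.$$
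Also $\binom{s+k}k\le(1+u)^{t+r}u^{-k}$. Multiply these estimates and (3.4) for both players. Because
$$k+k'=|I'\setminus I|+|J'\setminus J|+r+r'\quad\text{and}\quad\Phi(-\theta)=zu^{3/2},$$
the powers of $u$, $z$ and $\Phi(-\theta)$ cancel, up to a factor $C^{r+r'}$. Summation over $|I|,|J|,r,r'$ costs a factor $e^{C\log^2n}$. Hence
$$\mathbb EN_{a,b}\le e^{C\log^2n}\Big(\frac{1+z}2\Big)^{a+b}\Big(\sum_{t=1}^n\binom ntw^tE_t\Big)^2.$$
The inner sum is at most
$$\sqrt n\int\big[(\Phi(c)+we^{-c^2/2})^n-\Phi(c)^n\big]\,dc\le Cn^{3/2}\Lambda(w)^n.$$
Since $z<1$, summing over $a,b\ge d$ in (3.2) gives (3.1). ∎

**Remark 3.1.** Theorem 3.1 needs neither the concavity nor the monotonicity assumption of [23]. It also applies when solutions are rare. A fixed fully mixed profile solves (2.1) exactly when, for each player, the $d$ payoff vectors taken modulo constants contain $0$ in their convex hull. By Wendel's theorem [22], this has probability $\mathbb P(\mathrm{Bin}(d-1,\frac12)\ge n-1)^2$. Thus, if $d/n\to\alpha\in(\alpha_c,2)$, whp $S$ is path-connected and has exponentially small relative volume.

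**Example 3.1.** For $z=0.26$ and $\theta=0.62$, one finds $\Lambda(w(z,\theta))<2.2846$. So, for large $n$ and $d\ge1.8n$, the solution set is path-connected with probability at least $1-e^{-n/100}$. Numerical minimization in (2.2) gives $\alpha_c\approx1.788$.

## 4. DISCONNECTEDNESS OF THE SOLUTION SET

We now produce components by means of Lemma 2.8. The first result shows that the exponent in Theorem 3.1 is exact when $d/n\to\alpha\ge1$.

**Theorem 4.1.** *If $d/n\to\alpha\in(0,\infty)$, then*
$$\liminf_{n\to\infty}\frac1n\log\mathbb E(N-1)\ge2\sigma(\alpha).$$
*In particular, $\mathbb EN$ grows exponentially if $\alpha<\alpha_c$. If $\alpha\ge1$, the limit exists and equals $2\sigma(\alpha)$.*

*Proof.* The last two assertions follow from the first, Lemma 2.2 and (3.1).

Take $z,\theta,w,c,u,\kappa,\tau$ from Lemma 2.2. Put $t=\lfloor\tau n\rfloor$, $k=\lfloor\kappa t\rfloor$ and $s=t-k$. Choose index sets with $|I'|=|J'|=t$, $|I|=|J|=s$ and $|K|=|K'|=k$. Let $i_0=\min(I'\setminus I)$, and let $H'\subset H$ consist of the vectors vanishing at $i_0$.

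We count the traps $(y,\lambda)$ for which the rows of $I'\setminus\{i_0\}$ have a common payoff $v$ and row $i_0$ has payoff in $(v-\gamma^{10},v)$. They solve the square system
$$P_{H'}A(\cdot,y,\lambda)=0\tag{4.1}$$
of $t-2$ equations, whose differential is $D'=P_{H'}D$. We count traps for $B$ in the same way. Each pair of counted traps is a point of $M$.

*First, on $\mathcal E$, distinct counted points lie in distinct components.* The image of $D$ is $H\cap p^\perp$. On this space, $P_{H'}$ has all singular values equal to one except for
$$p_{i_0}\big/\sqrt{1-1/t}\ \ge\gamma.\tag{4.2}$$
So $D'$ has least singular value at least $\gamma^2$, and $|\det D'|\ge\gamma\det(D^TD)^{1/2}$.

By Lemma 2.8, two counted points in one component are at distance $\xi\le\gamma^6$. By Definition 2.3(i) and (ii), they have the same index sets. Expanding (4.1) and its counterpart for $B$ gives $\xi=O(n^2\gamma^{-2}\xi^2)$, so $\xi=0$.

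By Nash's theorem, $M$ projects onto the set of all pairs of weights, so a single small component cannot be all of $M$. Therefore, on $\mathcal E$, $N-1$ is at least half the number of counted points. By Bézout's theorem there are always at most $e^{Cn}$ counted points. Hence $\mathcal E^c$ contributes at most $e^{Cn-n^3}$ to their expected number.

*Next, we apply the Kac–Rice formula to (4.1).* At fixed $(y,\lambda)$, the row payoffs are independent of $D$, which is a standard Gaussian $(t-1)\times(t-2)$ matrix. Its unit normal $p$, taken with a random sign, is uniform and independent of $D^TD$. Up to factors $e^{o(n)}$, we have the following lower bounds.

* The region in Definition 2.3(i) and the density at $0$ contribute $2^{-t}\beta_{s-1}\beta_{k-1}$.
* The Jacobian contributes $\sqrt{t!}$. Indeed, $\det(D^TD)$ is a product of independent variables $\chi^2_2,\dots,\chi^2_{t-1}$, so it equals $t!\,e^{o(n)}$ whp. Condition (iii) holds whp by Lemma 2.4(iv).
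* By Lemma 2.7 and (2.3), the conditions on $p_i$ contribute $e^{t\theta^2/2}\Phi(-\theta)^k$.
* The other $d$ conditions in (iv) concern independent standard normal variables, and contribute $2^{-d}$.
* Requiring $v\in[c,c+1/n]$, the conditions on the payoffs contribute $e^{-tc^2/2}\Phi(c)^{n-t}$.

Multiply these factors by the number $\binom nt\binom tk\binom dk$ of choices of $I',I,K$. Up to $e^{o(n)}$, we have $\beta_{s-1}\beta_{k-1}\sqrt{t!}=\binom tk^{1/2}$. By (2.3) and Stirling's formula, again up to $e^{o(n)}$,
$$\binom tk=(1+u)^tu^{-k},\qquad\binom dk=(1+z)^dz^{-k},\qquad\binom nt\big(we^{-c^2/2}\big)^t\Phi(c)^{n-t}=\Lambda(w)^n.$$
The product is therefore $\Lambda(w)^n(\frac{1+z}2)^de^{o(n)}=e^{\sigma(\alpha)n+o(n)}$. For fixed index sets the two players' counts are independent, so the expected number of counted points is at least $e^{2\sigma(\alpha)n-o(n)}$. ∎

**Example 4.1.** Numerically, $2\sigma(1)\approx0.64$. Thus a Gaussian game with as many criteria as strategies has about $e^{0.64n}$ components on average. As $\alpha\to0$, $2\sigma(\alpha)$ tends to $2\log\Lambda(\frac12)\approx0.2816$, the constant of McLennan and Berg [16].

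A large expectation could be caused by rare games. The next theorem excludes this when $d/n$ is small.

**Theorem 4.2.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$ and all $2\le d\le\eta n$,*
$$\mathbb P(N\ge e^{\eta n})\ge1-\varepsilon.$$
*In particular, $S$ is disconnected whp if $2\le d=o(n)$.*

*Proof.* By a diagonal argument, it suffices to show that $N\ge e^s$ whp along every sequence with $2\le d\le s$ and $n^{0.9}\le s=o(n)$.

Put $m=\lfloor n/2s\rfloor\to\infty$ and $\delta=1/m$. Divide $[sm]$ into $s$ groups of size $m$, and call the remaining indices *spare*. Fix a spare index $i_0$. We look for traps with $\lambda=\mu=e_1$, $I'=I\cup\{i_0\}$ and $J'=J\cup\{i_0\}$.

*First, we define a random measure on profiles.* Let $\bar A$ be the $n\times s$ matrix whose columns are the group sums of the columns of $A_1$, divided by $\sqrt m$. Define $\bar B$ likewise. Condition on $\bar A$ and $\bar B$. We may assume that both satisfy the conclusion of Lemma 2.9.

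Choose $\zeta$ uniformly from the set in that lemma for $\bar A$. Independently choose one index uniformly from each group. Let $y$ carry the weights $\zeta$ on the chosen set $J$. Choose $x$, with support $I$, independently in the same way using $\bar B$. Let $\nu$ be the law of $(x,y)$. We normalize $x$ and $y$ only when checking the trap conditions.

Let $\tilde y$ be $y$ minus its group means, so that $|\tilde y|^2=(1-\delta)|\zeta|^2$. Then
$$A_1y/|\tilde y|=U+h,\qquad U=A_1\tilde y/|\tilde y|,\qquad h=\bar A\zeta/(\sqrt m|\tilde y|).$$
Here $U$ is standard Gaussian and $\|h\|_\infty=O(m^{-1/4})$.

Define $c>0$ by $\varphi(c)=2\delta c$, and put $c_i=c-h_i$. Then $c\to\infty$, $c=O(\sqrt{\log m})$ and $\varphi(c_i)\sim2\delta c$. Define densities $\pi_i^1,\pi_i^0$ with respect to the standard normal law as follows.

* The density $\pi_i^1$ gives the uniform law on $[c_i,c_i+\gamma^{20}]$. For $i=i_0$, shift this interval down by $\gamma^{10}/2$.
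* The density $\pi_i^0$ gives the normal law conditioned on $[-l_i,c_i-2\gamma]$. For spare $i$, take $l_i=c_i-2\gamma$. Otherwise choose $l_i\ge c_i-2\gamma$ so that $\delta\pi_i^1+(1-\delta)\pi_i^0$ has mean zero.

The last choice is possible because the mean of $\pi_i^0$ runs from $0$ to $-(2+o(1))\delta c$ as $l_i$ increases, while the required mean is $-(1+o(1))\delta c$. The excluded normal mass is $O(\delta)$, so $\pi_i^0\le1+O(\delta)$.

Let $L(x,y)$ be the product of $\prod_{i\in I'}\pi_i^1(U_i)\prod_{i\notin I'}\pi_i^0(U_i)$ and the corresponding expression for $B_1$. Put $Z=\int L\,d\nu$, so that $\mathbb EZ=1$. Whenever $L>0$, conditions (i) and (ii) of Definition 2.3 hold for both players.

*Second, we estimate the second moment.* Take an independent copy $(x^*,y^*)$ of $(x,y)$. Let $\rho$ be the cosine of the angle between $\tilde y$ and $\tilde y^*$. For $a,b\in\{0,1\}$, put
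$$\Gamma_i^{ab}(\rho)=\mathbb E\,\pi_i^a(g)\,\pi_i^{*b}(g^*),$$
where $g,g^*$ are standard normal with correlation $\rho$. Then $\mathbb E[L(x,y)L(x^*,y^*)]=R_AR_B$. The factor $R_A$ is the product of the $\Gamma_i^{ab}(\rho)$, with $a,b$ indicating membership of $i$ in $I\cup\{i_0\}$ and $I^*\cup\{i_0\}$.

The joint density of $(g,g^*)$ relative to the independent case is
$$(1-\rho^2)^{-1/2}\exp\frac{2\rho gg^*-\rho^2(g^2+g^{*2})}{2(1-\rho^2)}\ \le\ (1-\rho^2)^{-1/2}e^{g^2/2}.\tag{4.3}$$
Call the two profiles *far* if $|I\cap I^*|\le s/40$ and $|J\cap J^*|\le s/40$, and *close* otherwise.

For far profiles, $|\rho|\le\frac18$, and likewise for the second player. At $\rho=\frac18$ the exponent in (4.3) is at most $(g^2+g^{*2})/18$, and $e^{c^2/2}=O(1/\delta)$. Also $\|\pi_i^0-1\|_{9/8}=O(\delta^{8/9})$. The Hermite expansion of $\Gamma_i^{ab}$, the Cauchy–Schwarz inequality and Lemma 2.4(iii) therefore give, for complex $|\rho|\le\frac18$,
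$$|\Gamma_i^{ab}(\rho)-1|\le8|\rho|\,\epsilon_a\epsilon_b,\qquad\epsilon_1=O(\delta^{-1/9}),\quad\epsilon_0=O(\delta^{8/9}).\tag{4.4}$$

Fix $y,y^*$. For one group, let $\chi(\rho)$ be the average of $\prod_i\Gamma_i^{ab}(\rho)^2$ over the $m^2$ positions of its elements of $I$ and $I^*$. By (4.4), the product is $1+O(\delta^{7/9})$ if the positions differ. It is $O(\delta^{-4/9})$ if they agree, which has probability $\delta$. So $\chi=1+O(\delta^{5/9})$ on the disc $|\rho|\le\frac18$.

We have $\chi(0)=1$, and the mean-zero conditions give $\chi'(0)=0$. The Schwarz lemma yields $\chi(\rho)=1+O(\delta^{5/9}\rho^2)$. Spare rows other than $i_0$ have centred laws, so their factors are $1+O(\delta^{16/9}\rho^2)$. Using (4.4) for row $i_0$, we obtain, for real $|\rho|\le\frac18$,
$$\mathbb E_{I,I^*}R_A^2\le(1+Cm|\rho|)^2\exp(C\delta^{5/9}s\rho^2).$$
Given the weights, $\langle\tilde y,\tilde y^*\rangle$ is a sum of $s$ independent, bounded, centred terms. Hoeffding's inequality gives $\mathbb P(|\rho|>\xi)\le2e^{-s\xi^2/C}$. Since $m/\sqrt s\to0$, it follows that $\mathbb E[R_A^2;\,|\rho|\le\frac18]\le1+o(1)$. By the Cauchy–Schwarz inequality, far pairs contribute at most $1+o(1)$ to $\mathbb EZ^2$.

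For close pairs, put $\psi=\min\{(1-\rho^2)^{-1/2},\gamma^{-20}\}$. By (4.3) and the bound $\pi_i^1=O(\gamma^{-20}/\delta c)$, we have $\Gamma_i^{11}\le C\psi/(\delta c)$. All other factors are at most $1+O(\delta)$. Hence
$$R_A\le C^s\,\psi^{s+1}(\delta c)^{-|I\cap I^*|-1}.$$
Fix the supports and $\zeta$. The condition $1-\rho^2\le\xi^2$ confines $\zeta^*$ to a cylinder of radius $2\xi\sqrt s$ and length $4\sqrt s$. Since $\zeta^*$ has density at most $8^s$, this has probability at most $C^s\xi^{s-1}$. Summing over dyadic $\xi\ge\gamma^{20}$ shows that the conditional expectation of $\psi^{s+1}$ is at most $C^s$.

Finally, $\mathbb P(|I\cap I^*|=j)\le2^s\delta^j$, and the same estimates hold for the second player. So close pairs contribute at most
$$C^sc^{-s/40}=e^{-\Omega s},\qquad\text{where }\Omega\to\infty.\tag{4.5}$$
In particular, $Z\to1$ in probability.

*Third, we extract a large family of candidate traps.* Let $H'\subset H$ be the space of zero-sum vectors on $I$. Let $D'=P_{H'}D$ be the restriction of $P_{H'}A_1$ to $\mathbb R^J\cap y^\perp$. It is a square matrix of order $s-1$. Call $(x,y)$ *good* if $L>0$ and both $D'$ and its counterpart for $B_1$ have least singular value at least $1/n$.

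Subtracting group means maps $\mathbb R^J\cap y^\perp$, by $\sqrt{1-\delta}$ times an isometry, into the orthogonal complement of $\tilde y$ and the group indicators. So $D'$ is a fixed matrix plus $\sqrt{1-\delta}$ times a standard Gaussian matrix independent of $U$. By Lemma 2.4(iv), profiles that are not good have expected $L\,d\nu$-mass $o(1)$.

Thus whp the good profiles have mass at least $\frac12$ and, by (4.5), the close pairs have mass at most $e^{-2\Omega s/3}$. Sample $T=\lceil e^{\Omega s/4}\rceil$ profiles from the normalized good measure. The expected number of close pairs among them is less than one. Hence there is a family of $T$ pairwise far good profiles. Its construction uses only the first $sm$ columns of $A_1$ and $B_1$.

For a member of the family, let $p\in H$ be the unit normal to the image of $D$, with $p_{i_0}\ge0$. Define $q$ in the same way for $B_1$. Condition (iii) of Definition 2.3 holds. On $\mathcal E$, the singular value computed in (4.2) gives $p_{i_0}\ge n^{-3}/2\ge\gamma$, and similarly for $q$.

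Moreover, on $\mathcal E$, a correction of size at most $\gamma^{19}$ to the normalized vector $y$ makes the payoffs on $I$ exactly equal, and keeps all other payoffs lower. The same holds for $x$. So $M$ contains a point within $\gamma^5$ of $(x/|x|,y/|y|,e_1,e_1)$.

*Finally, we arrange the remaining conditions in Definition 2.3(iv).* The inequalities $p^TA_1e_{i_0}\ge\gamma$ and $q^TB_1e_{i_0}\ge\gamma$ involve the unused column $i_0$. Each member satisfies both with probability at least $0.24$. So, with probability at least $\frac18$, at least $T/9$ members do.

Carry out the construction for $R$ different spare indices, where $R$ is fixed. Given the first $sm$ columns, these trials are independent. One of them succeeds with probability at least $1-(7/8)^R-o(1)$. Since $R$ is arbitrary, whp we obtain $T/9$ members for which only the conditions
$$p^TA_ky/|y|\ge\gamma,\qquad q^TB_kx/|x|\ge\gamma\qquad(2\le k\le d)\tag{4.6}$$
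remain.

Condition on $A_1,B_1$, and split these members into $\lceil2e^s\rceil$ classes, each of size at least $e^{\Omega s/5}$. For one member, the $2d-2$ variables in (4.6) are independent and standard normal. For two members, corresponding variables have correlation at most $\frac12$, because the profiles are far. All other correlations vanish.

Apply Lemma 2.4(i) to the negatives of these variables. The probability that every member of a class fails (4.6) is at most the same probability for the array $(g_j+g_{ij})/\sqrt2$. Here $i$ indexes members, $j\le2d-2$, and all the $g_j,g_{ij}$ are independent standard normal variables.

Whp $\sum_jg_j^2\le3s$. Given such $g_j$, the members succeed independently, each with probability $\prod_j\Phi(g_j-\sqrt2\gamma)\ge e^{-Cs}$. Since $\Omega\to\infty$, each class contains a member satisfying (4.6) with probability $1-o(1)$, uniformly. By Markov's inequality, whp at least half of the classes do.

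We thus have at least $e^s$ pairs of traps with distinct supports, each within $\gamma^5$ of a point of $M$. By Lemma 2.8, they give distinct components. Lemma 2.1 yields $N\ge e^s$. ∎

**Remark 4.1.** Theorems 3.1 and 4.2 show that the number of criteria needed for typical connectedness is of order exactly $n$. Theorem 4.1 identifies $\alpha_c$ as the transition point of $\mathbb EN$. The probability of connectedness might already tend to one at a smaller positive ratio; the results above do not decide this.
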